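# Ensembles of Wide Neural Networks: Prior Functions Suffice Without Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for ensemble agents rely on perturbing the training data, yet neural ensembles are often trained without such perturbations. In linear regression, prior functions cannot replace bootstrapping when the signal-to-noise ratio is uneven. We show that for infinitely wide ReLU networks they can, when the environment and the prior functions are drawn from the tangent-kernel Gaussian process. First, with $d$-dimensional inputs, the single prior scale $\sqrt{1+1/d}$ makes joint predictions at fixed inputs asymptotically exact, however the noise level and input density vary. Second, in bandits, **two** networks with opposite prior functions, fixed at the start and trained on the same unperturbed data, attain Bayesian regret $\sqrt T\,\mathrm{polylog}(T)$ in every fixed dimension. No agent improves on this by more than logarithmic factors.

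## 1. Introduction

An ensemble represents uncertainty through disagreement among its models. One way to create disagreement is to add a fixed random *prior function* to each model (Osband et al., 2018). Another is *bootstrapping*, which gives each model its own perturbed copy of the data. In Gaussian linear regression, the two together produce exact posterior samples. With neural networks, bootstrapping often appears to add little (Osband et al., 2016; Nixon et al., 2020).

Dwaracherla et al. (2022) proposed that bootstrapping matters when the signal-to-noise ratio (SNR) varies across inputs. They proved a lower bound to this effect for linear regression, and suggested that parts of their analysis would extend to neural networks through the neural tangent kernel (NTK). This leaves open whether a neural ensemble needs bootstrapping to predict and act well.

We show that an infinitely wide ReLU ensemble does not, in the NTK version of their Bayesian model. A draw from the tangent-kernel prior oscillates at every scale. Training absorbs the oscillations that the data can resolve and leaves the finer ones, whose size is that of the posterior uncertainty. A linear model has only finitely many directions, so training eventually absorbs all of its prior function.

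For prediction, we prove that prior functions supply asymptotically a fraction $d/(d+1)$ of the posterior variance, whatever the local SNR (Theorem 1). Our main result concerns decisions (Theorem 2): one prior function and its negative suffice for near-optimal regret. This is harder, because the agent chooses its data using the prior function and might train away the oscillations that it needs. We prove a lower bound on the surviving oscillation that allows the data to depend arbitrarily on the prior function.

Section 2 reviews the literature and Section 3 gives the model. Sections 4 and 5 treat regression and bandits, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature review

Ensemble sampling was introduced by Lu and Van Roy (2017), and Qin et al. (2022) bounded its Bayesian regret. For linear bandits with $D$ features, Janz et al. (2024, 2026) obtain square-root frequentist regret with order $D\log T$ models. The later paper shows that $D/2$ models can incur linear regret, and the earlier one uses a random sign, as we do. Sun et al. (2025) analyze neural ensembles with $K$ actions and order $K\log T$ models. All of these upper bounds use reward perturbations. Our guarantee is Bayesian and does not imply the frequentist ones.

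Tangent-kernel prior functions are due to He et al. (2020), who combine them with label perturbations when observations are noisy. Pearce et al. (2020) study ensembles that randomize only the regularizer. The residual from fitting a random function also underlies random network distillation (Burda et al., 2019). Ciosek et al. (2020) and Zanger et al. (2026) relate this residual to posterior variance on a fixed dataset.

It is classical that the sampling variance of a smoothing spline is asymptotically a fixed fraction of its posterior variance (Wahba, 1983; Silverman, 1984; Nychka, 1988; see also Yang et al., 2017). Theorem 1 establishes this phenomenon for multivariate, heteroscedastic NTK regression and applies it to ensembles. The Sobolev character of the ReLU NTK is known from Bietti and Bach (2021) and Chen and Xu (2021).

For kernels of this roughness, the information-gain method gives regret $\tilde O(T^{(2d+1)/(2d+2)})$, even with exact inference (Srinivas et al., 2010; Vakili et al., 2021). Square-root rates are known for agents that use explicit confidence bounds, both for sufficiently smooth kernels (Scarlett, 2018; Iwazaki, 2025) and for one-dimensional Brownian motion (Wang et al., 2022). From these works and Grill et al. (2018) we take the ideas of counting near-optimal points and confining the analysis to them.

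## 3. Preliminaries

Let $\mathcal X=[0,1]^d$. The environment is a centered Gaussian process $f\sim\mathrm{GP}(0,k)$, and
$$Y_{t+1}=f(X_t)+W_{t+1},\qquad W_{t+1}\sim N(0,\sigma^2(X_t)),$$
with conditionally independent noise. The function $\sigma$ is known and takes values in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Given $\mathcal D_t=((X_i,Y_{i+1}):i<t)$, let $\mu_t(x)$ and $v_t(x)$ be the posterior mean and variance of $f(x)$.

The kernel $k$ is continuous on $\mathbb R^d\times\mathbb R^d$, and $\mathcal H$ is its reproducing kernel Hilbert space on $\mathcal X$. Writing $H^s$ for the Sobolev space on $\mathbb R^d$, we assume the following.

- **(K1)** For every $u\in C_c^\infty(\mathbb R^d)$, we have $\|u|_{\mathcal X}\|_{\mathcal H}\le C\|u\|_{H^{(d+1)/2}}$.
- **(K2)** The kernel is smooth off the diagonal. On bounded sets, its partial derivatives of order $j\ge1$ are bounded by $C_j|x-y|^{1-j}$.
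- **(K3)** For each $x\in\mathcal X$ there are a vector $b_x$ and an invertible matrix $A_x$ such that, as $h\downarrow0$ and uniformly over bounded $y,z$,
$$k(x+hy,x+hz)=k(x,x)+h\,b_x^\top(y+z)-h|A_x(y-z)|+o(h).$$

**Proposition 1.** *These conditions hold for the NTK of a fully connected ReLU network with input $(x,1)$ and any positive number of hidden layers.*

At infinite width, training with weight decay toward the initialization, with the initial output subtracted, is kernel ridge regression (Jacot et al., 2018; He et al., 2020). A model with prior function $g\sim\mathrm{GP}(0,k)$ and prior scale $\hat\sigma_0$ is therefore $\hat f_t=\hat\sigma_0g+u$, where $u\in\mathcal H$ minimizes
$$\sum_{i<t}\frac{\big(Y_{i+1}+Z_{i+1}-\hat\sigma_0g(X_i)-u(X_i)\big)^2}{\sigma^2(X_i)}+\|u\|_{\mathcal H}^2. \tag{1}$$
This is the perturbed loss of Dwaracherla et al. (2022) with tangent features. The function $g$ is independent of $f$. It is realized as the inner product of the network's parameter gradient with a standard Gaussian vector.

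| agent | prior functions | label perturbations $Z_{i+1}$ |
|---|---|---|
| ensemble-BP | independent across models | $N(0,\sigma^2(X_i))$ |
| ensemble-P | independent across models | none |
| mirrored pair | $g$ and $-g$ | none |

For any function $g$, define
$$\mathcal L_t(g)=\min_{u\in\mathcal H}\ \sum_{i<t}\frac{(g(X_i)-u(X_i))^2}{\sigma^2(X_i)}+\|u\|_{\mathcal H}^2 .$$
Let $S_tg$ be the minimizer and let $R_tg=g-S_tg$. Without bootstrapping, linearity gives
$$\hat f_t=\mu_t+\hat\sigma_0R_tg. \tag{2}$$

## 4. Regression with wide networks

Suppose that the inputs are i.i.d. with a continuous density $p$ on $\mathcal X$, and that $\sigma$ is continuous. Fix distinct interior points $x_1,\dots,x_\kappa$ with $p(x_i)>0$. Let $P_T$ be the posterior law of $(f(x_i))_{i\le\kappa}$. Let $\hat P_T$ be the law of $(\hat f_T(x_i))_{i\le\kappa}$ given $\mathcal D_T$ under (2), which describes ensemble-P with infinitely many models.

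**Theorem 1.** *Let $\hat\sigma_0>0$ and $a=\hat\sigma_0^2\,d/(d+1)$. As $T\to\infty$,*
$$\mathbf d_{\rm KL}(P_T\,\|\,\hat P_T)\longrightarrow\frac\kappa2\Big(\frac1a-1+\ln a\Big)\quad\text{in probability}.$$
*In particular, the limit is zero when $\hat\sigma_0^2=1+1/d$, for every $p$ and $\sigma$.*

The proof is in Appendix B. By data processing, this divergence bounds the divergence between exact and ensemble joint predictions, of any order, at inputs drawn from $\{x_1,\dots,x_\kappa\}$. The case $\kappa=2$ corresponds to dyadic sampling (Osband et al., 2022). Even without tuning, $\hat\sigma_0=1$ gives a limit of at most $\kappa/(4d^2)$.

To see why the SNR disappears, let $V_T(\beta)$ be the posterior covariance at these points when all noise variances are divided by $\beta$. The covariance of $\hat P_T$ is exactly
$$\hat\sigma_0^2\,\big(V_T(1)+V_T'(1)\big). \tag{3}$$
Thus the share of variance that bootstrapping supplies is the exponent at which posterior variance falls with precision. In a well-sampled linear model that exponent tends to $1$. Here it tends to $1/(d+1)$ at every input, and the local SNR affects only a prefactor.

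Theorem 1 concerns fixed inputs. It does not contradict the lower bound of Dwaracherla et al., which concerns the entire parameter vector.

## 5. Bandits

Now the agent chooses $X_t$. With $X_*\in\arg\max f$, define
$$\mathrm{regret}(T)=\sum_{t<T}\mathbb E\,[f(X_*)-f(X_t)].$$
The mirrored pair draws $g$ once and maintains the models $\hat f_t^\pm=\mu_t\pm\hat\sigma_0R_tg$. In each period, each model proposes an action $X_t^\pm$ that maximizes it to within $T^{-1/2}$, using any measurable rule. A fair coin selects one proposal.

Below, $c$ and $C$ denote positive constants that depend only on $d,k,\sigma_-,\sigma_+$.

**Theorem 2.** *For every $T\ge2$, the mirrored pair with $\hat\sigma_0=(\ln T)^2$ satisfies*
$$\mathrm{regret}(T)\le C\sqrt T\,(\ln T)^{4d+4}.$$
*The same bound holds for ensemble-P with infinitely many models, that is, when $g$ is redrawn in each period.*

Two simpler facts put this bound in context.

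**Proposition 2.** *Every agent has $\mathrm{regret}(T)\ge c\sqrt{T/\ln T}$ for large $T$.*

**Proposition 3.** *Let $\hat\sigma_0=0$. Consider any fixed number of models, with or without bootstrapping, and let each action exactly maximize one of them. If the initial tie is resolved at a maximizer of $k(x,x)$, then regret grows linearly in $T$.*

So removing the prior function can cause linear regret, while adding bootstrapping or more models can save only logarithmic factors. The proofs are in Appendix C.

The usual optimism argument compares an agent's perturbation at $X_*$ with the posterior standard deviation there. That comparison fails without bootstrapping. After $n$ observations at one point, the residual $R_ng$ there has order $1/n$, while the standard deviation has order $1/\sqrt n$. The next lemma recovers the comparison at a nearby point.

**Lemma 1.** *Fix $x\in\mathcal X$ and let $T\ge C$. With probability at least $1-T^{-3}$ over $g$, the following holds simultaneously for all $t\le T$ and all inputs $X_0,\dots,X_{t-1}$. If $\mathcal L_t(g)\le(\ln T)^{8d+5}$, then some $x'\in\mathcal X$ satisfies*
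$$|x'-x|\le v_t(x),\qquad |R_tg(x')|\ge\frac{c\sqrt{v_t(x)}}{\ln T}.$$

The hypothesis on $\mathcal L_t(g)$ is maintained by induction. Optimism keeps the agent near the best actions. Those actions occupy few cells at each scale, so $g$ is cheap to fit on them. Lemma 1 then gives optimism for one more period.

## 6. Conclusion

For infinitely wide ReLU networks, prior functions alone give asymptotically exact joint predictions at fixed inputs, and two unbootstrapped models explore near-optimally. Uneven SNR prevents neither conclusion.

The results assume a well-specified Gaussian model and known noise variances, and Theorem 2 uses a continuum of actions. They are asymptotic at fixed $d$, and the logarithmic factor is large. The prior function must have the tangent-kernel covariance. Ordinary random ReLU networks, as used in the experiments of Dwaracherla et al., are smoother and are not covered. Whether rougher prior functions remove the benefit of bootstrapping in those experiments remains open.

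# Appendices

Write $L=\ln T$, and take $T$ larger than a suitable constant. For a signed measure $\ell$, write $\ell u=\int u\,d\ell$ and $\|\ell\|_k^2=\iint k\,d\ell\,d\ell$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $|y|\le1/2$ and $0$ on $|y|\ge1$.

## A. Kernels and posterior variances

### A.1 Proof for Proposition 1

Let $\tilde x=(x,1)$, and let $\vartheta_0$ be the angle between $\tilde x$ and $\tilde y$. With $H$ hidden layers, the NTK is $k=|\tilde x||\tilde y|\Theta_H$, where $\Theta_0=\cos\vartheta_0$ and
$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad \Theta_{l+1}=\Theta_l\Big(1-\frac{\vartheta_l}\pi\Big)+\cos\vartheta_{l+1}.$$

*Conditions (K2) and (K3).* We have $1-\cos\vartheta_{l+1}=\vartheta_l^2a(\vartheta_l)/2$, with $a$ smooth and positive and $a(0)=1$. Hence $\vartheta_{l+1}=2\arcsin(\vartheta_l\sqrt{a(\vartheta_l)}/2)$ is smooth in $\vartheta_l$, including at $0$. So $\Theta_H$ is smooth in $\vartheta_0$, and the recursion gives $\Theta_H'(0)=-H(H+1)/(2\pi)<0$.

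Moreover, $\vartheta_0=2\arcsin(|n(x)-n(y)|/2)$, where $n(x)=\tilde x/|\tilde x|$. On bounded sets, $n$ is smooth and bi-Lipschitz, and $|n(x)-n(y)|$ stays away from $2$. The chain rule gives (K2), and a first-order expansion gives (K3).

*Condition (K1).* The kernel $\frac12-\vartheta_l/\pi=\arcsin(\cos\vartheta_l)/\pi$ is positive semidefinite, because $\cos\vartheta_l$ is a correlation kernel and $\arcsin$ has nonnegative Taylor coefficients. By the Schur product theorem,
$$2^{H-1}k\succeq(1+x^\top y)(1-\vartheta_0/\pi)\succeq1-\vartheta_0/\pi=2\,\mathbb P(w^\top\tilde x>0,\ w^\top\tilde y>0),$$
where $w$ is standard Gaussian. The random half-space here is $\{x:\eta^\top x>b\}$, with $\eta$ uniform on the sphere and $b$ independent with a positive continuous density.

For finitely supported $\ell$ on $\mathcal X$, put $F_\eta(b)=\ell\{x:\eta^\top x>b\}\,\mathbf 1\{|b|\le\sqrt d+1\}$. Then $\|\ell\|_k^2\ge c\int\|F_\eta\|_2^2\,d\eta$. Direct computation of the Fourier transform gives
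$$|\hat\ell(r\eta)|\le|r\hat F_\eta(r)|+|\ell(\mathcal X)|.$$
Also $|\ell(\mathcal X)|\le\|F_\eta\|_2$, since $F_\eta=\ell(\mathcal X)$ on an interval of length one. Polar coordinates and Plancherel's theorem yield
$$\int\frac{|\hat\ell(\xi)|^2\,d\xi}{(1+|\xi|^2)^{(d+1)/2}}\le\int\!\!\int_0^\infty\frac{|\hat\ell(r\eta)|^2}{1+r^2}\,dr\,d\eta\le C\|\ell\|_k^2.$$
Thus $|\ell u|\le C\|u\|_{H^{(d+1)/2}}\|\ell\|_k$ for every such $\ell$, which is (K1). ∎

### A.2 Basic estimates

We use the standard primal and dual formulas for posterior variance:
$$\begin{aligned}\mathbb V[\ell f\mid\mathcal D_t]&=\min_b\Big\{\Big\|\ell-\sum_{i<t}b_i\delta_{X_i}\Big\|_k^2+\sum_{i<t}b_i^2\sigma^2(X_i)\Big\}\\&=\max_{\psi\in\mathcal H}\Big\{2\ell\psi-\|\psi\|_{\mathcal H}^2-\sum_{i<t}\frac{\psi(X_i)^2}{\sigma^2(X_i)}\Big\}.\end{aligned}\tag{4}$$
The first-order condition defining $S_tg$ is
$$\langle S_tg,\psi\rangle_{\mathcal H}=\sum_{i<t}\frac{R_tg(X_i)\,\psi(X_i)}{\sigma^2(X_i)},\qquad\psi\in\mathcal H. \tag{5}$$
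For every function $g$ and every input sequence, we also have (Zhdanov and Kalnishkan, 2013)
$$\sum_{t<n}\frac{(R_tg(X_t))^2}{\sigma^2(X_t)+v_t(X_t)}=\mathcal L_n(g). \tag{6}$$
Indeed, both sides equal $\mathbf g^\top(K+\Sigma)^{-1}\mathbf g$, the left side by Cholesky factorization. Here $\mathbf g=(g(X_t))_{t<n}$, $K$ is the Gram matrix, and $\Sigma$ is the diagonal matrix of noise variances.

By (K1) and a change of variables, for $U\in C_c^\infty$ and $0<h\le1$,
$$\|U((\cdot-z)/h)\|_{\mathcal H}\le Ch^{-1/2}\|U\|_{H^{d+1}}. \tag{7}$$
By (K2), $k$ is Lipschitz on bounded sets. Hence the prior and posterior variances of $f(x)-f(y)$ are at most $C_1|x-y|$, for a constant $C_1$.

**Lemma 2.**

1. *If $n\ge1$ of the inputs $X_0,\dots,X_{t-1}$ lie within distance $h$ of $x$, then $v_t(x)\le C_1h+\sigma_+^2/n$.*
2. *For $t\le T$, we have $v_t(x)\ge c/T$.*
3. *For $\delta\le1$, the Gram matrix of any $\delta$-separated subset of $\mathcal X$ is at least $c\delta I$.*

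*Proof.* For part 1, put weight $1/n$ on those inputs in (4). For part 2, take $\psi$ constant in (4).

For part 3, let $\ell=\sum a_i\delta_{z_i}$ and $\psi=\sum a_i\chi(2(\cdot-z_i)/\delta)$. The bumps do not overlap, so (7) gives $|a|^2=\ell\psi\le C\|\ell\|_k|a|\delta^{-1/2}$. ∎

**Lemma 3.** *Let $G$ be a continuous centered process on $\mathcal X$ or $\mathcal X^2$. Suppose that $G(x)$ and $G(x)-G(y)$ are sub-Gaussian with variance proxies $\omega(x)$ and $CT|x-y|$. With probability at least $1-T^{-3}$,*
$$|G(x)|\le C\sqrt{L(\omega(x)+T^{-2})}\quad\text{for all }x.$$

*Proof.* Let $\|\cdot\|_*$ be the square root of the best variance proxy, which is a norm. On a dyadic grid of spacing about $T^{-5}$, a union bound gives $|G(z)|\le C\sqrt L\|G(z)\|_*$, except with probability $T^{-4}$. On each finer grid of spacing $2^{-j}$, all neighboring increments are at most $C\sqrt{jT2^{-j}}$, except with probability $2^{-j}$.

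Let $z$ be the initial grid point nearest $x$. Summing the increments gives $|G(x)-G(z)|\le C\sqrt L\,T^{-2}$. Finally, $\|G(z)\|_*\le\sqrt{\omega(x)}+CT^{-2}$. ∎

## B. Proof for Theorem 1

Put $h=T^{-1/(d+1)}$. Limits below are in probability, and Fourier integrals use the measure $d\xi/(2\pi)^d$. We first show that there are $\gamma_i\in(0,\infty)$ such that, for each $\beta>0$,
$$V_T(\beta)/h\to\beta^{-1/(d+1)}\operatorname{diag}(\gamma_1,\dots,\gamma_\kappa). \tag{8}$$

Fix $x=x_i$ and put $\rho=\beta p(x)/\sigma^2(x)$. For a suitable positive multiple $\lambda(\xi)$ of $|A_x^{-\top}\xi|^{-d-1}$, we have $|A_xy|=\int(1-\cos\xi^\top y)\lambda(\xi)$. Hence every signed measure $\ell$ with mass zero and finite first moment satisfies
$$-\iint|A_x(y-z)|\,d\ell\,d\ell=\int\lambda|\hat\ell|^2. \tag{9}$$
Let $I=\int\lambda/(1+\rho\lambda)$. This is finite, and by homogeneity it is proportional to $\rho^{-1/(d+1)}$. We show that $V_T(\beta)_{ii}/h\to I$.

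*Upper bound.* Let $y_t=(X_t-x)/h$. For continuous, compactly supported $F$, the sum $h\sum_tF(y_t)$ has mean tending to $p(x)\int F$ and variance $O(h)$.

Take a continuous, compactly supported $w$ with $\int w=1$, and use $b_t=w(y_t)/\sum_sw(y_s)$ in (4). The measures $\sum b_t\delta_{y_t}$ have mass one, common compact support, and total variation bounded in probability. They converge weakly to $w(y)\,dy$. By (K3) and (9), the objective in (4), divided by $h$, tends to
$$\int\big(\lambda|1-\hat w|^2+|\hat w|^2/\rho\big). \tag{10}$$

The pointwise minimizer $\hat w=\rho\lambda/(1+\rho\lambda)$ gives the value $I$. Modify it smoothly and evenly to equal $1$ near the origin and $0$ far away. This changes (10) arbitrarily little and makes $w$ a Schwartz function. By (9), truncating and renormalizing $w$ also changes (10) arbitrarily little. So the infimum of (10) over admissible $w$ is $I$.

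*Lower bound.* For real $\zeta\in C_c^\infty$, put
$$\ell=(-\nabla^2)^{d+1}\zeta,\qquad \psi=\int k(x+hz,\cdot)\,\ell(z)\,dz.$$
The mass and first moments of $\ell$ vanish. By (K3), $\|\psi\|_{\mathcal H}^2/h\to\int\lambda|\hat\ell|^2$. Also $\psi(x+hy)/h$ converges locally uniformly to the function with Fourier transform $\lambda\hat\ell$.

Integration by parts and (K2) give $|\psi(x+hy)|\le Ch(1+|y|)^{-2d-1}$ for $x+hy\in\mathcal X$, with $C$ depending on $\zeta$. By dominated convergence, $h^{-1}\beta\sum_t\psi(X_t)^2/\sigma^2(X_t)$ has mean tending to $\rho\int\lambda^2|\hat\ell|^2$. Its variance is $O(h)$. The dual objective in (4), divided by $h$, therefore tends to
$$I-\int\lambda(1+\rho\lambda)\Big|\hat\ell-\frac1{1+\rho\lambda}\Big|^2.$$

Since $\hat\ell=|\xi|^{2d+2}\hat\zeta$, the last integral can be made arbitrarily small with an even $\hat\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Smooth truncations of this $\zeta$ converge in the Schwartz space, and the weight $\lambda(1+\rho\lambda)|\xi|^{4d+4}$ is polynomially bounded. So compactly supported $\zeta$ suffice. This proves the diagonal part of (8).

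*Off-diagonal entries.* Condition on the inputs. Let $e_i^*$ be the error of the posterior mean at $x_i$. Let $e_i$ be the error of a local average as above, with (10) at most $I+\epsilon$. Orthogonality gives $\mathbb E(e_i-e_i^*)^2\le(\epsilon+o(1))h$.

For $i\ne j$ and small $h$, the local averages use disjoint observations. Their error measures have mass zero and diameter $O(h)$, and $k$ is smooth near $(x_i,x_j)$. Hence $\mathbb Ee_ie_j=O(h^2)$, and so $|\mathbb Ee_i^*e_j^*|\le(O(\sqrt\epsilon)+o(1))h$. Since $\epsilon$ is arbitrary, (8) follows.

*Completing the proof.* On $\mathcal H$, let $\mathcal A=\sum_tk(X_t,\cdot)\otimes k(X_t,\cdot)/\sigma^2(X_t)$. For $\alpha\in\mathbb R^\kappa$, put $\psi_\alpha=\sum\alpha_ik(x_i,\cdot)$. Then
$$\alpha^\top V_T(\beta)\alpha=\langle\psi_\alpha,(\mathrm{Id}+\beta\mathcal A)^{-1}\psi_\alpha\rangle_{\mathcal H}.$$
By (5), $R_T=(\mathrm{Id}+\mathcal A)^{-1}$ on $\mathcal H$. So $\sum\alpha_iR_Tg(x_i)$ has variance $\langle\psi_\alpha,(\mathrm{Id}+\mathcal A)^{-2}\psi_\alpha\rangle_{\mathcal H}$, which proves (3).

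The function $\alpha^\top V_T(\beta)\alpha$ is convex in $\beta$, so its derivative at $1$ lies between its left and right difference quotients. Applying (8) to these quotients and shrinking their step gives $V_T'(1)/h\to-\operatorname{diag}(\gamma_i)/(d+1)$.

Thus the covariances of $P_T$ and $\hat P_T$, divided by $h$, tend to $\operatorname{diag}(\gamma_i)$ and $a\operatorname{diag}(\gamma_i)$. Their means agree by (2). The Gaussian KL formula completes the proof. ∎

## C. Proofs for the bandit results

### C.1 Proof for Lemma 1

*An event depending only on $g$.* Let $m=2d+2$. Choose a signed coordinate direction $e$ such that $x+se\in\mathcal X$ for $0\le s\le1/2$. For dyadic $h\in[T^{-2},1/2]$, put $\delta=h/L^2$ and define the finite differences
$$\ell_ig=\sum_{a=0}^m(-1)^{m-a}\binom ma\,g(x+(i+a)\delta e),\qquad0\le i\le\lceil5L\rceil.$$
All these points lie within $h/4$ of $x$.

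By Lemma 2(3), given the values of $g$ at all earlier points on the line, the last value in $\ell_ig$ has variance at least $c\delta$. For a small constant $c_0$, each successive difference thus has conditional probability at least $1/2$ of exceeding $c_0\sqrt\delta$ in magnitude. Take a union bound over the $O(L)$ scales. With probability at least $1-CL2^{-5L}\ge1-T^{-3}$, every scale has a difference $\ell$ with
$$|\ell g|\ge c_0\sqrt\delta. \tag{11}$$
The rest of the proof is deterministic.

*Choosing the scale.* Fix any inputs, and write $v=v_t(x)$. Choose a dyadic $h\in(c_1v/2,c_1v]$, where the constant $c_1\le1$ ensures $h\le1/2$ and $C_1h\le v/2$. By Lemma 2, $h\ge T^{-2}$, and at most $2\sigma_+^2/v\le C/h$ inputs lie within $h$ of $x$. Let $\ell$ satisfy (11) at this scale, and put
$$r=\max\{|R_tg(y)|:y\in\mathcal X,\ |y-x|\le h\}.$$

*Splitting the representer.* The function $\psi(y)=\ell k(\cdot,y)$ represents $\ell$ in $\mathcal H$. Since $k$ is Lipschitz, $|\psi|\le C\delta$ on $\mathcal X$. For bounded $y$ with $|y-x|\ge h/2$, (K2) gives
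$$|\partial^\alpha\psi(y)|\le C\delta^m|y-x|^{1-m-|\alpha|},\qquad|\alpha|\le d+1.$$
Fix $\chi_0\in C_c^\infty$ equal to $1$ on $\mathcal X$, and put $\psi_{\rm far}=\chi_0\,(1-\chi((\cdot-x)/h))\,\psi$. The derivatives of $y\mapsto\psi_{\rm far}(x+hy)$ up to order $d+1$ are bounded by $C\delta^mh^{1-m}(1+|y|)^{1-m}$, which is square integrable. By (7),
$$\|\psi_{\rm far}\|_{\mathcal H}\le C\delta^mh^{1/2-m}=C\sqrt\delta\,L^{-4d-3}.$$

*Bounding the difference.* Write
$$\ell g=\ell R_tg+\langle S_tg,\psi-\psi_{\rm far}\rangle_{\mathcal H}+\langle S_tg,\psi_{\rm far}\rangle_{\mathcal H}.$$
We bound the three terms in absolute value.

- The first is at most $2^mr$.
- On $\mathcal X$, the function $\psi-\psi_{\rm far}$ vanishes farther than $h$ from $x$. By (5), the second term is at most $(C/h)\,r\delta\le Cr$.
- Since $\|S_tg\|_{\mathcal H}^2\le\mathcal L_t(g)\le L^{8d+5}$, the third is at most $C\sqrt{\delta/L}\le c_0\sqrt\delta/2$.

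Together with (11), these give $r\ge c\sqrt\delta\ge c\sqrt v/L$. ∎

### C.2 Near-optimal actions occupy few cells

Define
$$\Delta(x)=\min\{1,f(X_*)-f(x)\},\qquad B=L^7,\qquad J=\lceil\log_2(BT)\rceil.$$
With $\mathcal G_j=2^{-j}\mathbb Z^d\cap\mathcal X$, let
$$N=\sum_{j=0}^J\#\{z\in\mathcal G_j:\Delta(z)^2\le4B2^{-j}\}.$$

**Lemma 4.** *With probability at least $1-1/T$, we have $N\le CL^{8d+2}$.*

*Proof.* Let $q=\lceil L^8\rceil$. If $q2^{-j}>1$, then $|\mathcal G_j|\le(q+1)^d$. Otherwise $4B2^{-j}<1$, so the truncation in $\Delta$ is irrelevant. In that case, split $\mathcal G_j$ into $q^d$ residue classes, each $q2^{-j}$-separated.

By Lemma 2(3), on one class we may write $f(z)=m_z+s\xi_z$. Here $s^2=cq2^{-j}$, and the $\xi_z$ are independent standard Gaussians, independent of $(m_z)$. Every counted point has value within $as$ of the class maximum, where $a=C/\sqrt L$.

Condition on $(m_z)$, and put $\Lambda(y)=\sum_z\bar\Phi((y-m_z)/s)$, where $\bar\Phi$ is the Gaussian tail. We may assume that the class has more than $2L$ points, and choose $y$ with $\Lambda(y)=2L$. The class maximum is below $y$ with probability at most $e^{-2L}$.

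The Gaussian hazard rate at $u$ is at most $1+u^+$, so
$$\bar\Phi(u-a)\le e^{a(1+u^+)}\bar\Phi(u).$$
For $u\le3\sqrt{dL}$, the factor is bounded by a constant. For larger $u$, we have $\bar\Phi(u-a)\le T^{-2d}$, and there are at most $T^{2d}$ points. Hence $\Lambda(y-as)\le CL$.

By a Chernoff bound, at most $CL$ values in the class reach $y-as$, except with probability $T^{-2}$. A union bound over the at most $(J+1)q^d$ classes finishes the proof. ∎

### C.3 Low regret makes the prior function cheap to fit

By Lemma 3, except with probability $CT^{-3}$, both $G=f$ and $G=g$ satisfy
$$|G(x)|\le C\sqrt L,\qquad|G(x)-G(y)|\le C\sqrt{L(|x-y|+T^{-2})}\qquad\text{for all }x,y\in\mathcal X. \tag{12}$$
Put $Q_n=\sum_{t<n}\Delta(X_t)^2$ and $\Gamma_n=N+(1+Q_n)/B$.

**Lemma 5.** *Under (12), every input sequence of length $n\le T$ satisfies*
$$\sum_{t<n}v_t(X_t)\le CL\,\Gamma_n,\qquad\mathcal L_n(g)\le CL^2\,\Gamma_n.$$

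*Proof.* Let $j_t$ be the smallest integer with $2^{-j_t}\le\max\{\Delta(X_t)^2,1/T\}/B$. Then $0\le j_t\le J$ and
$$\sum_{t<n}2^{-j_t}\le(1+Q_n)/B. \tag{13}$$
Call a pair $(j,z)$ with $z\in\mathcal G_j$ *active* if $|z-X_t|_\infty<2^{-j}$ for some $t<n$ with $j_t\ge j$. For an active pair, (12) gives
$$\Delta(z)\le\sqrt{2B2^{-j}}+C\sqrt{L2^{-j}}\le2\sqrt{B2^{-j}}.$$
So there are at most $N$ active pairs.

Assign each $t$ to a pair $(j_t,z)$ with $|z-X_t|_\infty<2^{-j_t}$. By Lemma 2(1), the $i$-th period assigned to a pair has $v_t(X_t)\le C(2^{-j_t}+1/i)$. Summing and using (13) proves the first bound.

For the second, take a nonnegative $\varphi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one. Put $\varphi_{j,z}=\varphi(2^j(\cdot-z))$, and define
$$a_{0,z}=g(z)\varphi_{0,z},\qquad a_{j,z}=\varphi_{j,z}\sum_{z'\in\mathcal G_{j-1}}(g(z)-g(z'))\,\varphi_{j-1,z'}\quad(j\ge1).$$
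On $\mathcal X$, the sum of all these functions through level $j$ telescopes to $\sum_{z\in\mathcal G_j}g(z)\varphi_{j,z}$. By (12), for $j\le J$ this is within $C\sqrt{L2^{-j}}$ of $g$. Also by (12), the derivatives of $a_{j,z}$ of order $0\le i\le d+1$ are bounded by $C\sqrt{L2^{-j}}\,2^{ji}$.

Let $u$ be the sum of $a_{j,z}$ over active pairs. Every term with $j\le j_t$ that is nonzero at $X_t$ is included. At each finer level, at most $2^d$ terms are nonzero there. Therefore
$$|g(X_t)-u(X_t)|^2\le CL2^{-j_t}.$$

Suppose level $j$ has $N_j$ active pairs. Bounded overlap and (7) show that its contribution to $u$ has squared $\mathcal H$-norm at most $CLN_j$. Cauchy–Schwarz over the levels gives $\|u\|_{\mathcal H}^2\le CL^2N$. Substituting $u$ into the definition of $\mathcal L_n(g)$ and using (13) proves the second bound. ∎

### C.4 Proof for Theorem 2

Bounded values of $T$ are covered by enlarging $C$. We first treat the mirrored pair.

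*The good event.* Define
$$\varepsilon_t(x)=|f(x)-\mu_t(x)|+L^2|R_tg(x)|,\qquad U_t=\min\{1,\varepsilon_t(X_t)^2\}.$$
Then $|\hat f_t^\pm-f|\le\varepsilon_t$. Let $\mathcal F_t$ contain $f$, $g$ and everything before the coin toss of period $t$, including both proposals. Except with probability $C/T$, all of the following hold.

1. The bounds (12) hold, and $N\le CL^{8d+2}$.
2. The conclusion of Lemma 1 holds at $x=X_*$. This uses the independence of $g$ and $f$.
3. For all $t<T$ and all $x$, we have $|f(x)-\mu_t(x)|\le C\sqrt{Lv_t(x)}$. Actions depend only on past data and independent randomness, so the posterior is the usual Gaussian process. Apply Lemma 3 conditionally on $\mathcal D_t$, and use Lemma 2(2).
4. For all $n\le T$, we have $\sum_{t<n}\mathbb E[U_t\mid\mathcal F_t]\le2\sum_{t<n}U_t+2L$. Indeed, $e^{-u}\le1-u/2$ on $[0,1]$, so $\exp\sum_{t<n}(\frac12\mathbb E[U_t\mid\mathcal F_t]-U_t)$ is a supermartingale. Apply Ville's inequality.

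We work on this event. Call period $t$ *optimistic* if one of the two models has maximum at least $f(X_*)$.

*Step 1: optimism controls both proposals.* Suppose that the optimistic model is $\hat f_t^+$; the other case is symmetric. Then
$$f(X_t^+)\ge f(X_*)-\varepsilon_t(X_t^+)-T^{-1/2}.$$
Since $\hat f_t^-(X_t^-)\ge\hat f_t^-(X_t^+)-T^{-1/2}$, we also have
$$f(X_t^-)\ge f(X_t^+)-\varepsilon_t(X_t^+)-\varepsilon_t(X_t^-)-T^{-1/2}.$$
Each proposal is selected with probability $1/2$. Truncating and squaring gives
$$\Delta(X_t)^2\le24\,\mathbb E[U_t\mid\mathcal F_t]+12/T. \tag{14}$$

*Step 2: past optimism bounds the fitting cost.* Suppose that periods $0,\dots,n-1$ are optimistic. By item 3, identity (6) and Lemma 5,
$$\sum_{t<n}U_t\le CL\sum_{t<n}v_t(X_t)+CL^4\mathcal L_n(g)\le CL^6\Gamma_n. \tag{15}$$
Combining this with (14) and item 4, and recalling that $B=L^7$, we obtain
$$Q_n\le CL^6N+C(1+Q_n)/L+CL.$$
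For large $T$, the coefficient of $Q_n$ on the right is at most $1/2$. Hence $Q_n\le CL^{8d+8}$. Lemma 5 now gives
$$\mathcal L_n(g)\le CL^{8d+4}\le L^{8d+5}.$$
None of these constants depends on $n$.

*Step 3: the next period is optimistic.* Let $v=v_n(X_*)$, and take $x'$ from Lemma 1. Since $|x'-X_*|\le v$, we have $\sqrt{v_n(x')}\le\sqrt v+\sqrt{C_1v}$. By (12), item 3 and $v\ge c/T$,
$$\mu_n(x')\ge f(X_*)-C\sqrt{Lv}.$$
Therefore, for large $T$,
$$\max_\pm\hat f_n^\pm(x')=\mu_n(x')+L^2|R_ng(x')|\ge f(X_*)+(cL-C\sqrt L)\sqrt v\ge f(X_*).$$

*Step 4: summing the regret.* By induction from $n=0$, every period is optimistic, so $Q_T\le CL^{8d+8}$. At most $Q_T$ periods have a gap above one, and every gap is at most $C\sqrt L$. The total gap on the good event is thus at most
$$\sqrt{TQ_T}+C\sqrt L\,Q_T\le C\sqrt T\,L^{4d+4}.$$
By Cauchy–Schwarz, the complement contributes at most $2T(\mathbb E\|f\|_\infty^2)^{1/2}(C/T)^{1/2}\le C\sqrt T$ in expectation. This proves the bound for the mirrored pair.

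*Infinitely many models.* Now let an independent $g_t$ be drawn in each period. Multiplying it by a random sign does not change its law, so the same description with two proposals applies. By a union bound, items 1 and 2 hold for every $g_t$.

Given $\mathcal D_t$, the process $R_tg_t$ is centered Gaussian. Its covariance is dominated by the posterior covariance, because the variance of $\ell R_tg_t$ is the first term of the minimum in (4). Lemma 3 then gives $|R_tg_t|\le C\sqrt{Lv_t}$ everywhere and for all $t<T$, except with probability $T^{-2}$. Hence
$$\sum_{t<n}U_t\le CL^5\sum_{t<n}v_t(X_t)\le CL^6\Gamma_n,$$
which replaces (15). The remaining steps are unchanged, with $g_n$ in place of $g$. ∎

### C.5 Proofs for Propositions 2 and 3

*Proposition 2.* Fix $x,y$, and put $\psi=k(x,\cdot)-k(y,\cdot)$. Under any agent, $\mu_t(x)-\mu_t(y)$ is a martingale with conditionally Gaussian increments. Their variances sum to the reduction in posterior variance, which is
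$$\boldsymbol\psi^\top(K+\Sigma)^{-1}\boldsymbol\psi\le\sigma_-^{-2}\sum_{i<t}\psi(X_i)^2\le CT|x-y|^2,$$
where $\boldsymbol\psi=(\psi(X_i))_{i<t}$. So the martingale is sub-Gaussian with this last variance proxy.

Let $\delta=1/(TL)$, and fix $t<T$. By Lemma 3, with probability at least $1/2$, we have $|\mu_t(x)-\mu_t(y)|\le C\sqrt\delta$ whenever $|x-y|=\delta$.

Choose $y\in\mathcal X$ at distance $\delta$ from $X_t$. Use a multiple of $\chi((\cdot-y)/\delta)$ in the dual formula (4). By (7), the posterior variance of $f(y)-f(X_t)$ is at least $c/(\delta^{-1}+T)\ge c\delta$. On the event above, its posterior mean is at least $-C\sqrt\delta$. Its positive part therefore has conditional expectation at least $c\sqrt\delta$.

Since $f(X_*)-f(X_t)\ge(f(y)-f(X_t))^+$, summing over $t$ proves the claim. ∎

*Proposition 3.* While only $X_0$ has been played, each model is a positive multiple of
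$$k(\cdot,X_0)\sum_{i<t}(Y_{i+1}+Z_{i+1}).$$
By Cauchy–Schwarz and Lemma 2(3), $k(\cdot,X_0)$ is uniquely maximized at $X_0$. By Lemma 2(3) again, the event $f(X_*)>f(X_0)>0$ has positive probability.

Condition on such an $f$. The partial sums of the noise stay above $-tf(X_0)/3$ for all $t\ge1$ with positive probability. The same holds, independently, for each model's perturbations. On the intersection of these events, the agent plays $X_0$ forever and incurs a fixed positive gap in every period. ∎
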